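# `SPREAD`: The Exact Price of Model Error in Watch Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal video grounding returns footage that contains a matching clip with a prescribed probability. The existing comparison with an oracle requires the grounder's error to be smaller than the allowed miss rate, a condition that current grounders fail. We determine what an error of any size costs. For every $f$-divergence, every error level and every integer $K$, we identify the highest success rate that can be guaranteed within $K$ times the oracle's mean watch duration. One conformal procedure, `SPREAD`, attains all these limits without knowing the type or size of the error. For single-moment queries, it runs in polynomial time at every tIoU threshold. We also solve the problem for a viewer who stops at the first match. With excess cross-entropy $D$, the minimax increase in expected log watch time is exactly
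$$\inf_{0<\theta<1}\frac{D+\ln\Gamma(1-\theta)}{\theta}-\gamma_E,$$
where $\gamma_E$ is Euler's constant. The results extend to conformal classification and to prediction sets with several acceptable answers.

## 1 Introduction

A person searching a long video for an event wants to watch little and rarely miss it. `CAPTURE`, by Asgarov et al. [1], makes this goal precise: the returned footage must contain a matching clip with probability $1-\alpha$, and its length is the cost. Conformal calibration secures the probability for any grounder. The cost depends on how wrong the grounder is.

Asgarov et al. show that `CAPTURE` matches an oracle whose success rate is raised by the grounder's overestimation and underestimation errors. This comparison stops applying once the errors add up to $\alpha$. At 80% requested success, their finite-sample condition needs a total error below 0.12, and they measure overestimation of up to 0.26. We ask *exactly how much longer a person must watch when the grounder's error is arbitrary.*

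The answer requires two changes. First, error can be paid for in time as well as in success rate, so we allow a multiple $K$ of the oracle's watch duration. Second, we allow error to be measured by any $f$-divergence. This includes excess cross-entropy, the quantity that likelihood training minimizes.

The main observation is that a method can imitate an oracle it cannot see. It builds a lottery over regions, giving extra weight to moments that the lottery still tends to miss. When no region improves the weighted objective, every possible oracle region satisfies one linear inequality. This inequality reduces the problem, for any video length and any grounder, to an optimization over three scalar random variables. A matching construction shows that the reduction loses nothing.

This paper makes three contributions.

- We characterize the minimax trade-off between model error, success rate and mean watch duration. `SPREAD` attains it for all divergences simultaneously, with distribution-free coverage (Theorems 1 and 2). If the oracle must succeed $\varepsilon$ more often, excess cross-entropy $D\ge\varepsilon$ costs a factor of order $(\varepsilon/D)\,e^{D/\varepsilon}$.
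- We find the exact minimax loss in log watch time for a viewer who stops at the first match. A greedy viewing order comes within one nat of it (Theorem 3).
- We give an exact dynamic program for every tIoU threshold (Proposition 4). It implements `SPREAD`, and it computes the anchor of `CAPTURE` below tIoU 0.5, where [1] uses heuristics.

## 2 Related work

The closest work is `CAPTURE` [1]. It compares watch durations input by input, at factor one, for small additive errors. COVER [2] calibrates whole-moment containment and proves optimality within one-parameter families. Optimal prediction sets are understood when the distribution is known [4, 5], and minimax rates are available under regularity conditions [6]. Gao et al. [7] compete with structured families of sets, and Correia et al. [8] relate set size to entropy and cross-entropy. Cauchois et al. [9] use $f$-divergences to describe a shift between calibration and test data. Our data do not shift, and the divergence measures the model's error. To our knowledge, the exact minimax price of this error was not known even for classification.

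Guessing under a mismatched distribution is classical [10, 11], with bounds that lose logarithmic factors in the alphabet size. Montañez [12] bounds the success of a search by mutual information. Theorem 3 is a sharp analogue, for search, of the Barron–Cover bound on the value of information [13].

We use several known tools: divergence duality [14], the Frank–Wolfe method [15], and repeated sampling from an opponent's mixture, as in stable lotteries [16]. The sequential result uses log-optimal portfolios [17], time sharing among randomized searches [18], Poisson–Dirichlet weights [19], and a Poisson race like that in [20]. Its greedy rule adapts min-sum set cover [21]. The longest-segment recursion adapts a dynamic program for busy-time scheduling [22].

## 3 Setting

**Temporal video grounding.** An input $X$ is a query and a video of $T$ seconds. An annotation $Y$ is a nonempty set of *moments*, which are intervals with integer endpoints. A *region* $R$ is a set of whole seconds, and its watch duration is $W(R)=|R|$. Fix $\tau\in(0,1]$. We write $a(R,Y)=1$, and say that $R$ *hits* $Y$, if $R$ contains an interval whose tIoU with some moment of $Y$ is at least $\tau$. Otherwise $a(R,Y)=0$.

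An *instance* consists of a distribution $P$ of $(X,Y)$ and a grounder $Q(y\mid x)$. We also write $Q$ for the joint law obtained by drawing $X$ from $P$ and $Y$ from the grounder. The instance is *single-moment* if every annotation has one moment.

**Coverage and watch duration.** A *rule* is a possibly randomized map $x\mapsto R(x)$. The oracle knows $P$ and has mean watch duration
$$\operatorname{OPT}_P(r)=\min\bigl\{\mathbb E\,W(R(X)):\ \mathbb E_P\,a(R(X),Y)\ge r\bigr\}.$$
The minimum exists by weak compactness. This oracle can move effort between inputs, so it never watches more on average than the conditional oracle of [1].

A *procedure* uses $Q$ and labeled examples to choose a rule $\widehat R$. It is *valid* if
$$\Pr\bigl(a(\widehat R(X),Y)=1\bigr)\ge1-\alpha,$$
where the probability includes the labeled examples. We write $\overline W(\widehat R)$ for the mean watch duration of the chosen rule on a fresh input.

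**Model error.** Let $f:[0,\infty)\to[0,\infty)$ be convex with $f(1)=0$. For $P\ll Q$, define
$$D_f(P\|Q)=\mathbb E_Q\,f(dP/dQ).$$
The choice $f(u)=|u-1|/2$ gives total variation (TV). The choice $f(u)=u\ln u-u+1$ gives the Kullback–Leibler (KL) divergence, which is the grounder's excess cross-entropy.

## 4 Method and guarantees

We first describe `SPREAD` and show that it attains the minimax trade-off. We then consider a viewer who stops early.

### 4.1 `SPREAD`: algorithm and design intuition

Fix an accuracy $\xi=1/m$, with $m\ge2$ an integer, and a largest factor $\bar K$.

A *lottery* $\nu$ is a distribution over regions. Let $g(y)$ be the probability that a draw hits $y$, and let $w$ be its mean duration. For an integer $K\ge1$, we use two ways of turning $\nu$ into a region of mean duration at most $Kw$.

- *Union rounding* returns the union of $K$ independent draws. It hits $y$ with probability at least $c_K(g(y))$, where
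$$c_K(g)=1-(1-g)^K.$$
- *Threshold rounding* draws $U$ uniformly from $(0,1]$ and keeps each second whose inclusion probability under $\nu$ is at least $U/K$. For a single moment $y$ and $\tau=1$, every second of $y$ has inclusion probability at least $g(y)$. The region then hits $y$ with probability at least $\bar c_K(g(y))$, where
$$\bar c_K(g)=\min\{1,Kg\}.$$

We call $c_K$ and $\bar c_K$ *profiles*.

The lottery depends on a price $\lambda$ per second and a nonincreasing weight function $\omega$. An annotation that the lottery rarely hits receives a large weight $\omega(g(y))$. A constant weight trusts the grounder, while a steep one spreads the lottery over more annotations. We seek a lottery such that every region $R$ satisfies
$$\sum_y Q(y\mid x)\,\omega(g(y))\bigl(a(R,y)-g(y)\bigr)\le\lambda\bigl(W(R)-w\bigr)+\xi. \tag{1}$$

Finitely many weights suffice. Put $B=2\bar K/\xi^2$ and $\Lambda=B\bar K/\xi$. For a profile $c$ with $K\le\bar K$, let $g_j$ be the least $g$ with $c(g)=j\xi$, for $0\le j\le m$. Let $\Omega(c)$ contain the nonincreasing functions that take values in $\xi\mathbb Z\cap[0,B]$ at these knots, are linear between them, and are constant after $g_m$. The knots are at least $\xi/\bar K$ apart, so these functions are $\Lambda$-Lipschitz.

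> **Algorithm 1** `SPREAD`: Lottery construction for $(x,\omega,\lambda)$
>
> 1. If $\lambda=0$, return the point mass on the whole video. Otherwise set $\nu\gets\delta_\emptyset$.
> 2. Compute $g$ and $w$ from $\nu$.
> 3. Find $R$ maximizing $\sum_yQ(y\mid x)\,\omega(g(y))\,a(R,y)-\lambda W(R)$.
> 4. If $R$ satisfies (1), return $\nu$.
> 5. Set $\nu\gets(1-\xi/\Lambda)\nu+(\xi/\Lambda)\delta_R$ and go to Line 2.

A *base rule* is specified by a profile $c$ with $K\le\bar K$, a weight $\omega\in\Omega(c)$, a price $\lambda\in(\xi/T)\mathbb Z\cap[0,B]$, and a cap $M\in\{0,\dots,T\}$. It runs Algorithm 1 and applies the rounding for $c$. If the result is longer than $M$, it returns the empty region. The cap lets us estimate short mean durations accurately on long videos.

> **Algorithm 2** `SPREAD`: Fitting and conformal calibration
>
> 1. On $n$ fit examples, compute each base rule's empirical success rate $\hat s$ and mean duration $\hat w$.
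> 2. Choose a mixture of base rules minimizing the average of $\hat w+\xi^2M$, subject to the average of $\hat s$ being at least $1-\alpha+3\xi$. If none exists, choose the whole video.
> 3. Run the chosen rule on $n$ separate calibration examples.
> 4. If it hits at least $\lceil(n+1)(1-\alpha)\rceil$ of them, return it. Otherwise return the whole-video rule.

Neither algorithm takes a divergence or an error level as input.

### 4.2 Analysis

**Assumption 1 (Sampling).** The labeled examples and the test example are independent draws from $P$. The grounder does not depend on them.

A *triple* is a finitely supported random vector $(G,H,L)$ with
$$G\in[0,1],\qquad H\in\{0,1\},\qquad L\ge0,\qquad \mathbb E[H\mid G]=G.$$
For a profile $c$, a level $r\in(0,1)$ and an error $D>0$, define
$$\Psi_f(c;r,D)=\inf\bigl\{\mathbb E[L\,c(G)]:\ \mathbb EL=1,\ \ \mathbb E[LH]\ge r,\ \ \mathbb Ef(L)\le D\bigr\}, \tag{2}$$
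where the infimum is over triples.

To read (2), draw an annotation from the grounder. The variable $L$ is its likelihood ratio, and $H$ records whether the oracle hits it. The variable $G$ is the probability that an uninformed imitation of the oracle hits it. The objective is the true success rate of that imitation after rounding. Neither $T$ nor $\tau$ appears.

**Theorem 1 (Coverage and watch duration for every error).** *Under Assumption 1, `SPREAD` is valid for every instance and every $n$.*

*Moreover, let $\delta\in(0,1)$ and $n\ge C\xi^{-5}\ln\bigl(\bar KT/(\xi\delta)\bigr)$, where $C$ is an absolute constant. With probability at least $1-\delta$,*
$$\overline W(\widehat R)\le(1+2\xi)\,K\operatorname{OPT}_P(r)$$
*simultaneously for all $f$, $D>0$, $r\in(0,1-\xi]$ and integers $K\le\bar K$ satisfying*
$$D_f(P\|Q)\le D\qquad\text{and}\qquad\Psi_f(c_K;r,D)\ge1-\alpha+10\xi.$$
*For single-moment instances with $\tau=1$, the same holds with $\bar c_K$ in place of $c_K$.*

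The condition on $\Psi_f$ cannot be weakened beyond its $\xi$ term. This remains true if the procedure knows $f$ and $D$, has unlimited computation, and receives any number of examples.

**Theorem 2 (Minimax sharpness).** *Fix $\tau,f,r,D,K$ with $\Psi_f(c_K;r,D)<1-\alpha$. There exist $T$ and $\xi_0>0$ with the following property. Take any number of labeled examples, and any procedure valid on all instances with $D_f(P\|Q)\le D$. On some such instance with $T$ seconds,*
$$\Pr\bigl(\overline W(\widehat R)>(1+\xi_0)K\operatorname{OPT}_P(r)\bigr)\ge\xi_0 .$$
*If $\Psi_f(\bar c_K;r,D)<1-\alpha$, the statement holds within the class of single-moment instances.*

Thus $\Psi_f(c_K;r,D)$ is the exact threshold for general annotations. For single moments, the threshold is $\Psi_f(\bar c_K;r,D)$ when $\tau=1$. It is also exact for single moments at every $\tau$ when $K=1$, since $c_1=\bar c_1$.

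### 4.3 A viewer who stops at the first match

A viewer need not finish the returned footage. A *viewing order* $\pi$ is a permutation of the seconds. Let $t(\pi,y)$ be the length of its shortest prefix that hits $y$. For a procedure returning a possibly random order $\sigma(X)$, define
$$\operatorname{Reg}=\mathbb E_P\ln t(\sigma(X),Y)-\min_{\pi(\cdot)}\mathbb E_P\ln t(\pi(X),Y).$$
Then $e^{\operatorname{Reg}}$ is the ratio between the geometric mean watch times of the procedure and the oracle. Put
$$\Delta(D)=\inf_{0<\theta<1}\frac{D+\ln\Gamma(1-\theta)}{\theta}-\gamma_E .$$

**Theorem 3 (Exact price of cross-entropy).** *Fix $\tau$, $D>0$ and any number of labeled examples.*

*(a) With the supremum over all video lengths and instances,*
$$\inf_{\text{procedures}}\ \sup_{\mathrm{KL}(P\|Q)\le D}\operatorname{Reg}=\Delta(D).$$

*(b) The greedy order repeatedly adds the interval that gains the most model success probability per new second. It does not use $D$, and it satisfies $\operatorname{Reg}\le\Delta(D)+1$ whenever $\mathrm{KL}(P\|Q)\le D$.*

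The optimal procedure forms a log-optimal portfolio of viewing orders. It then shares the viewer's time among independent draws from the portfolio, using Poisson–Dirichlet weights.

Expanding the formula gives $\Delta(D)\sim\pi\sqrt{D/3}$ as $D\to0$. As $D\to\infty$, it gives $\Delta(D)=D+\ln D+1-\gamma_E+o(1)$. The worst-case slowdown is therefore asymptotic to $e^{1-\gamma_E}De^{D}$, however long the video is.

### 4.4 Computation

**Proposition 4 (Exact optimization at every threshold).** *Assign a weight $q_y\ge0$ to each single moment $y$. For any $\tau\in(0,1]$ and $\lambda\ge0$, a region maximizing $\sum_yq_y\,a(R,y)-\lambda W(R)$ can be found in $O(T^4)$ arithmetic operations. A shortest region reaching a given total weight can be found in $O(T^6)$ operations.*

The first part implements Line 3 of Algorithm 1. On single-moment instances, `SPREAD` therefore runs in time $(\bar K/\xi)^{O(1/\xi)}\operatorname{poly}(T,n)$. The second part computes the anchor of `CAPTURE`. The greedy order takes time polynomial in $T$ and the support size of $Q(\cdot\mid x)$, for any number of moments.

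## 5 Consequences

Let $d(r\|g)$ be the KL divergence between Bernoulli distributions with means $r$ and $g$.

**Corollary 5 (Explicit trade-offs).**

*(a) $\Psi_{\rm KL}(c_1;r,D)$ is the unique $g\in(0,r)$ with $d(r\|g)=D$.*

*(b) If $\eta>0$ and $K\ge(e^\eta-1)/\eta$, then $\Psi_{\rm KL}(c_K;r,D)\ge r-D/\eta$.*

*(c) Let $0<\varepsilon<\alpha\le1/2$, $r=1-\alpha+\varepsilon$ and $\eta=D/\varepsilon\ge1$. If $K\le e^{\eta-1}/(2\eta+2)$, then $\Psi_{\rm KL}(\bar c_K;r,D)<1-\alpha$.*

*(d) For $D<r$, we have $\Psi_{\rm TV}(c_1;r,D)=(r-D)^2/r$. For every $K$, we have $\Psi_{\rm TV}(\bar c_K;r,D)\le r-D$.*

**5.1 Cross-entropy can always be paid for in time.** By (b) and (c), the smallest achievable integer factor is $\Theta(e^\eta/\eta)$, where $\eta=D/\varepsilon\ge1$. The constants are absolute, and this holds for single or multiple moments at every $\tau$. For small errors, matching the oracle's duration loses about $\sqrt{2r(1-r)D}$ in success rate. Doubling the duration reduces the loss to at most $0.8D$, by (b) with $\eta=1.25$.

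**5.2 Total variation cannot.** At $K=1$, the guaranteed success rate is $r-2D+D^2/r$. Its first-order term parallels the two additive errors in [1]. No factor raises the guarantee above $r-D$. A TV bound larger than $\alpha$ therefore supports no oracle comparison, for any algorithm.

**5.3 Beyond video.** The $c_K$ bound of Theorem 1 and the upper bound of Theorem 3(a) use no geometry. They need only that success is preserved when a set grows, the empty set fails, and the full set succeeds. The lower bounds use only one-second moments, so seconds can be read as labels. Hence $\Psi_f(\bar c_K;r,D)$ is the exact threshold for conformal classification. Likewise, $\Psi_f(c_K;r,D)$ and $\Delta(D)$ are exact for sets and rankings that must contain one of several acceptable answers.

## 6 Limitations and conclusion

**Limitations.** The results concern worst-case averages over inputs, so they do not imply the input-by-input bound of [1]. For single moments with $\tau<1$ and $K>1$, we only place the threshold between $\Psi_f(c_K;r,D)$ and $\Psi_f(\bar c_K;r,D)$. The lower bound in Theorem 3 uses multiple moments. We do not claim efficient algorithms for Line 3 with multiple moments, or for attaining $\Delta(D)$ exactly. The family of base rules is large, and we report no experiments.

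**Conclusion.** Model error has an exact price in watch time, given by (2) for returned footage and by $\Delta(D)$ for a viewer who stops early. Neither price depends on the video length or the tIoU threshold. Every grounder with finite cross-entropy admits a bounded comparison with the oracle, and `SPREAD` finds it without being told the error.

# Supplementary Material

We use Hoeffding's inequality, data processing for $f$-divergences, and the variational inequality
$$\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^{Z}. \tag{3}$$

## A Proof of Theorem 1

### A.1 One inequality replaces the conditional constraint

Definition (2) requires $\mathbb E[H\mid G]=G$, which an algorithm cannot arrange for an unknown oracle. The next lemma shows that one weighted inequality is enough.

**Lemma S1.** *Fix $f$, $D>0$, $r\in(0,1-\xi]$ and a profile $c$ with $K\le\bar K$. Write $\Psi=\Psi_f(c;r,D)$. There is $\omega\in\Omega(c)$ such that*
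$$\mathbb E[L\,c(G)]\ge\Psi-3\xi-\mathbb E[\omega(G)(H-G)]$$
*for all random variables $G\in[0,1]$, $H\in\{0,1\}$ and $L\ge0$ with $\mathbb EL=1$, $\mathbb E[LH]\ge r$ and $\mathbb Ef(L)\le D$.*

*Proof.* **Multipliers.** Let $v(z)$ be the value of (2) with right-hand sides $1+z_1$, $r+z_2$ and $D+z_3$. Mixtures of triples are triples, so $v$ is convex and nonnegative. It is finite near $0$, because $G=H=1$, $L=1+z_1$ is feasible there.

Hence $v$ has a subgradient $(\mu,\beta_1,-\beta_2)$ at $0$, and monotonicity gives $\beta_1,\beta_2\ge0$. Every triple, feasible or not, therefore satisfies
$$\mathbb E\bigl[L(\beta_1H+\mu-c(G))-\beta_2f(L)\bigr]\le\kappa:=\beta_1r+\mu-\beta_2D-\Psi. \tag{4}$$
Taking $G=H=L=1$ gives $\beta_1(1-r)\le1$, so $\beta_1\le1/\xi$.

**The weight.** Define
$$\varphi(s)=\sup_{u\ge0}\{u(s+\mu)-\beta_2f(u)\}.$$
This function is convex and nondecreasing, and $\varphi(s)\ge s+\mu$. Apply (4) with $G$ equal to a constant $g\in(0,1]$, optimizing $L$ separately on $\{H=1\}$ and $\{H=0\}$. It follows that
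$$\omega_0(g):=\varphi(\beta_1-c(g))-\varphi(-c(g))$$
is finite and satisfies
$$\varphi(-c(g))+g\,\omega_0(g)\le\kappa. \tag{5}$$
The function $\omega_0$ is nonnegative. It is nonincreasing because $\varphi$ is convex and $c$ is nondecreasing. By (5), $g\,\omega_0(g)\le\kappa-\mu+1\le2/\xi$. Since $g_1\ge\xi/\bar K$, we have $\omega_0(g_1)\le B$.

**Discretization.** Let $\omega_1$ take the value $\omega_0(g_{\min\{j+1,m\}})$ at the knot $g_j$. Interpolate linearly, and keep it constant after $g_m$. For each $g$, the value $\omega_1(g)$ is a convex combination of values $\omega_0(g')$ with $g'>0$, $g'\ge g$ and $c(g')\le c(g)+2\xi$. For $g\ge g_m$, take $g'=g$.

For such a $g'$, any $h\in\{0,1\}$ and any $u\ge0$,
$$
\begin{aligned}
u(\beta_1h+\mu-c(g)-2\xi)-\beta_2f(u)
&\le\varphi(\beta_1h-c(g'))\\
&=\varphi(-c(g'))+h\,\omega_0(g')\\
&\le\kappa+\omega_0(g')(h-g).
\end{aligned}
$$
The last step uses (5) and $g'\ge g$. By linearity, the final bound also holds with $\omega_1(g)$ in place of $\omega_0(g')$.

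Round the knot values of $\omega_1$ down to multiples of $\xi$. This gives $\omega\in\Omega(c)$ and changes the bound by at most $\xi$. Substituting $(G,H,L)$ and taking expectations gives
$$\beta_1r+\mu-\mathbb E[Lc(G)]-2\xi-\beta_2D\le\kappa+\mathbb E[\omega(G)(H-G)]+\xi.$$
The definition of $\kappa$ completes the proof. ∎

### A.2 Algorithm 1 terminates

For $\lambda=0$, the whole video has $g\equiv1$ and satisfies (1). For $\lambda>0$, consider
$$\Phi(\nu)=\sum_yQ(y\mid x)\int_0^{g(y)}\omega(u)\,du-\lambda w.$$
Initially $\Phi=0$, and always $\Phi\le B$. Suppose $R$ violates (1). Since $\omega$ is $\Lambda$-Lipschitz, a step of size $s=\xi/\Lambda$ increases $\Phi$ by at least
$$s\xi-\Lambda s^2/2=\xi^2/(2\Lambda).$$
The algorithm therefore makes at most $2B\Lambda/\xi^2$ updates. Line 3 finds the largest violation, so (1) holds for every region at termination.

For $\lambda=B$, the empty region already satisfies (1), because $\omega\le B$ and nonempty regions have $W\ge1$. The algorithm then returns it.

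### A.3 A good mixture exists

Fix $f,D,r,K$ and a profile $c$ as in the theorem, and take $\omega$ from Lemma S1. Let $R^\star$ attain $w^\star=\operatorname{OPT}_P(r)$.

Averaged over $X$, the lottery has duration $T$ at price $0$ and duration $0$ at price $B$. Hence some coin toss between two adjacent grid prices $\lambda'$ and $\lambda'+\xi/T$ gives mean duration exactly $w^\star$. Let $\lambda$ be this random price, independent of everything else.

Draw $(X,Y)\sim Q$, and let $g$ and $w$ belong to the lottery for $(X,\omega,\lambda)$. Set
$$G=g(Y),\qquad H=a(R^\star(X),Y),\qquad L=\frac{dP}{dQ}(X,Y).$$
These variables satisfy the hypotheses of Lemma S1. Apply (1) to $R^\star(X)$ and average. Since $\mathbb E[W(R^\star)-w]=0$,
$$\mathbb E[\omega(G)(H-G)]\le\xi+\mathbb E\bigl[(\lambda-\lambda')(W(R^\star)-w)\bigr]\le2\xi.$$
After rounding, the true success rate is therefore at least $\mathbb E[Lc(G)]\ge\Psi-5\xi$. The mean duration is at most $Kw^\star$.

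Now impose the cap $M=\min\{T,\lfloor Kw^\star/\xi\rfloor\}$. By Markov's inequality, it is exceeded with probability at most $\xi$. We obtain a mixture of two base rules with success at least $\Psi-6\xi$, mean duration at most $Kw^\star$, and cap at most $Kw^\star/\xi$.

### A.4 Fitting and calibration

The logarithm of the number of base rules is $O(\xi^{-1}\ln(\bar K/\xi)+\ln T)$. Let $s$ and $w$ now denote a base rule's true success rate and mean duration. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, every base rule satisfies
$$|\hat s-s|\le\xi,\qquad|\hat w-w|\le\xi^2M.$$
This event does not depend on $f,D,r,K$.

On this event, the mixture from A.3 is feasible in Line 2 of Algorithm 2, since $\Psi-7\xi\ge1-\alpha+3\xi$. Its objective is at most $Kw^\star+2\xi^2M\le(1+2\xi)Kw^\star$. The objective of any mixture bounds its true mean duration from above. The chosen rule thus has the claimed duration, and its success rate is at least $1-\alpha+2\xi$.

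For $n\ge2/\xi$, we have $\lceil(n+1)(1-\alpha)\rceil\le n(1-\alpha+\xi)$. The rule therefore passes Line 4 except with probability $e^{-2n\xi^2}\le\delta/2$. This proves the watch-duration bound.

For validity, condition on the rule chosen in Line 2. Its failures on the calibration examples and the test example are exchangeable. The procedure can miss only if this rule fails on the test example and on at most $\alpha(n+1)$ of all $n+1$ examples. By exchangeability, this has probability at most $\alpha$. This is the usual split-conformal argument [3]. ∎

## B Proof of Theorem 2

Let $c$ be $c_K$ or $\bar c_K$, according to the case. Choose a feasible triple in (2) with value below $1-\alpha$. Mix in a small amount of the triple $G=H=L=1$. The value stays below $1-\alpha$, and now $\mathbb E[LH]>r$ and $\mathbb Ef(L)<D$. By Jensen's inequality, we may also replace $L$ by $\mathbb E[L\mid G,H]$.

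In this section, let $g_j$ denote the values of $G$, with probabilities $p_j$. Let $\ell_{j,h}$ be the value of $L$ when $G=g_j$ and $H=h$. Set $\ell_{j,h}=1$ if that event has probability zero. With $\ell_j=g_j\ell_{j,1}+(1-g_j)\ell_{j,0}$, we have
$$\sum_jp_j\ell_j\,c(g_j)<1-\alpha. \tag{6}$$

### B.1 Realizing the triple

All moments below last one second. For any $\tau$, a region hits such a moment exactly when it contains that second.

We will construct annotation laws $Q_j$ and a random region $\Theta$ of fixed duration $w$. They will satisfy the following for numbers $g_j'$ arbitrarily close to $g_j$.

- Each realization of $\Theta$ hits a draw from $Q_j$ with probability $g'_j$.
- Each annotation in the support of $Q_j$ is hit by $\Theta$ with probability $g'_j$.

Given these objects, define
$$Q=\sum_jp_jQ_j,\qquad P_\Theta(y)=\frac1Z\sum_jp_j\,\ell_{j,a(\Theta,y)}\,Q_j(y).$$
By the first property, the normalizer $Z$ does not depend on $\Theta$ and tends to $1$ as $g'\to g$. For $g'$ close enough to $g$, the region $\Theta$ has success at least $r$ under $P_\Theta$. Also $D_f(P_\Theta\|Q)\le D$, by continuity of $f$ on $(0,\infty)$ and data processing for the map that forgets $j$.

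By the second property, the average of $P_\Theta$ is $\bar P=\sum_jp'_jQ_j$, where $p'_j\to p_j\ell_j$. Each construction will also give a continuous, concave, nondecreasing function $F\ge0$ with
$$\mathbb E_{\bar P}\,a(R,Y)\le F(W(R))\ \text{ for all }R,\qquad F(Kw)<1-\alpha. \tag{7}$$

**Multiple moments.** Let $\beta<1/K$ be the reciprocal of an integer. Let $\Theta$ be a uniform subset of $w=\beta T$ seconds. Let $Q_j$ choose $J_j$ distinct seconds uniformly. Here $J_j=1+\lfloor-\ln(1-g_j)/\beta\rfloor$ if $g_j<1$, and $J_j=\beta^{-2}$ if $g_j=1$.

A region of duration $u$ hits a draw from $Q_j$ with probability
$$F_j(u)=1-\binom{T-u}{J_j}\Big/\binom{T}{J_j}.$$
Its increments in $u$ are nonnegative and nonincreasing. Extend it linearly between integers and constantly beyond $T$, and put $F=\sum_jp'_jF_j$. Both properties hold by symmetry, with $g'_j=F_j(w)$.

Let $T\to\infty$ and then $\beta\to0$. We obtain $F_j(w)\to g_j$ and $F_j(Kw)\to c_K(g_j)$. So (6) gives (7) for suitable finite parameters.

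**Single moments.** Call $j$ *light* if $g_j<1/K$ and $\ell_j>0$. For a large integer $b$, form disjoint blocks of $T_j=\lceil b^2p_j\ell_j\rceil$ seconds for light $j$, and $T_j=b$ seconds otherwise. Let $Q_j$ choose one uniform second of block $j$. Let $\Theta$ contain a uniform subset of $\lceil g_jT_j\rceil$ seconds from each block. Both properties again hold by symmetry.

The first part of (7) holds with
$$F(u)=\sum_{j\text{ not light}}p'_j+u\max_{j\text{ light}}\frac{p'_j}{T_j}.$$
A light index exists by (6). As $b\to\infty$, the maximum is $(1+o(1))b^{-2}$, and
$$w=b^2\sum_{j\text{ light}}p_j\ell_jg_j+O(b).$$
Hence $F(Kw)\to\sum_jp_j\ell_j\,\bar c_K(g_j)$, and (7) follows from (6).

### B.2 Hiding the oracle from the labeled examples

Fix either construction. By continuity, choose $\xi_0>0$ with
$$F((1+\xi_0)Kw)<1-\alpha-2\xi_0.$$
Suppose the procedure receives $n$ examples. Let $X$ be uniform on $N>n/\xi_0$ inputs, with the same grounder output $Q$ on each. Draw an independent region $\Theta(x)$ for each input, and set $P(\cdot\mid x)=P_{\Theta(x)}$. Every resulting instance has $D_f(P\|Q)\le D$ and $\operatorname{OPT}_P(r)\le w$.

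Average over these instances, and condition on the examples and the chosen rule. For an input not seen among the examples, the annotation has law $\bar P$ and is independent of the returned region. By (7) and Jensen's inequality, the conditional success probability is at most
$$n/N+F(\overline W(\widehat R)).$$
If the theorem failed, then $\overline W(\widehat R)>(1+\xi_0)Kw$ would have probability below $\xi_0$ on every instance. The average coverage would be at most $2\xi_0+F((1+\xi_0)Kw)<1-\alpha$. This contradicts validity. ∎

## C Proof of Theorem 3

We use $\mathbb E\ln E=-\gamma_E$ for a standard exponential variable $E$.

### C.1 Upper bound

**The portfolio.** Fix $\theta\in(0,1)$. For each input $x$, choose a distribution $\nu$ over orders that maximizes
$$\sum_yQ(y\mid x)\ln m_x(y),\qquad m_x(y)=\mathbb E_{\pi\sim\nu}\,t(\pi,y)^{-\theta}.$$
Differentiating toward any order $\pi$ gives
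$$\sum_yQ(y\mid x)\,\frac{t(\pi,y)^{-\theta}}{m_x(y)}\le1.$$
Let $\pi^\star(x)$ be the oracle's order. Applying (3) to the logarithm of this ratio yields
$$-\frac1\theta\,\mathbb E_P\ln m_X(Y)\le\mathbb E_P\ln t(\pi^\star(X),Y)+\frac D\theta. \tag{8}$$

**Time sharing.** Let $(U_i)$ be a Poisson process on $(0,\infty)$ whose expected number of points above $u$ is $u^{-\theta}$. The sum $S=\sum_iU_i$ is finite almost surely. Campbell's formula gives
$$\mathbb Ee^{-sS}=\exp\bigl(-\Gamma(1-\theta)s^\theta\bigr).$$

Attach an independent order $\pi_i\sim\nu$ to each point. Give the $j$-th second of $\pi_i$ the key $j/U_i$. Let $\sigma$ play seconds by increasing key, skipping those already watched. At most $\sum_i\lfloor sU_i\rfloor\le sS$ keys are at most $s$. Therefore
$$t(\sigma,y)\le S\,V,\qquad V=\min_i\frac{t(\pi_i,y)}{U_i}.$$

The number of indices with $t(\pi_i,y)/U_i\le s$ is Poisson with mean $s^\theta m_x(y)$. So $m_x(y)V^\theta$ is standard exponential, and
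$$\mathbb E\ln V=-\frac{\gamma_E+\ln m_x(y)}\theta.$$
For an independent standard exponential $E$, we have $\Pr(E/S>s)=\mathbb Ee^{-sS}$. So $\Gamma(1-\theta)(E/S)^\theta$ is also standard exponential, and
$$\mathbb E\ln S=-\gamma_E+\frac{\gamma_E+\ln\Gamma(1-\theta)}\theta.$$
Adding the two identities gives
$$\mathbb E\ln t(\sigma,y)\le\frac{\ln\Gamma(1-\theta)-\ln m_x(y)}\theta-\gamma_E.$$
Average under $P$, apply (8), and optimize $\theta$. This gives $\operatorname{Reg}\le\Delta(D)$.

### C.2 Lower bound

Let $Q$ choose $J$ distinct one-second moments uniformly from $T$ seconds. For a uniform random order $\Theta$, let
$$P_\Theta(y)\propto Q(y)\,t(\Theta,y)^{-\theta}.$$
By symmetry, the average of $P_\Theta$ is $Q$.

Under $Q$, the variable $V=J\,t(\pi,Y)/T$ has the same law for every order $\pi$. Indeed, $t(\pi,Y)=i$ has probability $\binom{T-i}{J-1}/\binom TJ\le J/T$. As $T\to\infty$, the law of $V$ tends to the density $(1-v/J)^{J-1}$ on $[0,J]$. As $J\to\infty$, this density tends to $e^{-v}$, and it is bounded by $e^{-v/2}$ for $J\ge2$.

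These bounds justify passing to the limit in the following expectations, where $\psi=\Gamma'/\Gamma$:
$$\mathbb E_Q\ln V\to-\gamma_E,\qquad\mathbb E_QV^{-\theta}\to\Gamma(1-\theta),\qquad\frac{\mathbb E_Q[V^{-\theta}\ln V]}{\mathbb E_QV^{-\theta}}\to\psi(1-\theta).$$
The last ratio is the mean of $\ln V$ for the order $\Theta$ under $P_\Theta$. Consequently,
$$\mathrm{KL}(P_\Theta\|Q)\to D(\theta):=-\theta\psi(1-\theta)-\ln\Gamma(1-\theta).$$

Hide an independent order in each of $N$ inputs, as in B.2, and let $N\to\infty$ before the other limits. On unseen inputs, every procedure faces the law $Q$, while the oracle can use $\Theta(x)$. Seen inputs change the regret by at most $(n/N)\ln T$. The limiting average regret is thus at least
$$-\gamma_E-\psi(1-\theta)=\frac{D(\theta)+\ln\Gamma(1-\theta)}\theta-\gamma_E.$$

The function $D(\theta)$ increases continuously from $0$ to $\infty$, with derivative $\theta\psi'(1-\theta)>0$. Let $D(\theta_0)=D$. For $\theta<\theta_0$, the instances eventually have divergence below $D$. Letting $\theta\uparrow\theta_0$ shows that the worst-case regret is at least $\Delta(D)$.

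### C.3 The greedy order

Fix an input. Let $S_k$ be the region watched after $k$ greedy steps, and let $s_k=W(S_k)$. Let $\rho_k$ be the gain per new second in step $k$. The steps continue until the whole video is watched, and $\sum_k\rho_k(s_k-s_{k-1})=1$.

An annotation hit by a region $R$ is hit by one of its maximal segments. Applying the greedy choice to each segment gives
$$Q\bigl(a(R,Y)=1,\ a(S_{k-1},Y)=0\bigr)\le\rho_kW(R).$$
For any order $\pi$, put $Z=\ln\bigl(t(\sigma,Y)/t(\pi,Y)\bigr)$. Apply the last inequality to prefixes of $\pi$. For $z\ge0$,
$$
\begin{aligned}
\mathbb E_Q(Z-z)_+&=\int_0^TQ\bigl(e^zt(\pi,Y)\le s<t(\sigma,Y)\bigr)\frac{ds}s\\
&\le\sum_k\int_{s_{k-1}}^{s_k}\rho_ke^{-z}\,ds=e^{-z}.
\end{aligned}
$$
Taylor's formula gives
$$e^{\theta Z}\le1+\theta Z_++\theta^2\int_0^\infty e^{\theta z}(Z-z)_+\,dz.$$
Hence $\mathbb E_Qe^{\theta Z}\le1/(1-\theta)$. Averaging over inputs and using (3), we obtain $\operatorname{Reg}\le(D-\ln(1-\theta))/\theta$.

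Finally, convexity of $\ln\Gamma$ gives $\ln\Gamma(2-\theta)\ge-\theta(1-\gamma_E)$. Equivalently,
$$-\ln(1-\theta)\le\ln\Gamma(1-\theta)+\theta(1-\gamma_E).$$
Optimizing $\theta$ gives $\operatorname{Reg}\le\Delta(D)+1$. ∎

## D Proof of Proposition 4

For a moment $y=[s,e]$, put $h=\lceil\tau(e-s)\rceil$. A region hits $y$ exactly when it contains $h$ consecutive seconds of $y$. In particular, a segment $[i,j]$ hits $y$ exactly when
$$s+h\le j,\qquad e-h\ge i,\qquad h\le j-i. \tag{9}$$

For integers $0\le u\le v\le T$, let
$$\mathcal Y(u,v)=\{y:\ s+h>u,\ e-h<v\}.$$
No subset of $[0,u]$ or of $[v,T]$ hits a moment in this set. Also, $\mathcal Y(0,T)$ contains every moment. Define
$$F(u,v)=\max_{R\subseteq[u,v]}\Bigl\{\sum_{y\in\mathcal Y(u,v)}q_y\,a(R,y)-\lambda W(R)\Bigr\}.$$
Let $A(u,i,j,v)$ be the weight of the moments in $\mathcal Y(u,v)$ that satisfy (9). We claim that $F(u,v)$ is the larger of $0$ and
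$$\max_{u\le i<j\le v}\bigl\{A(u,i,j,v)-\lambda(j-i)+F(u,i)+F(j,v)\bigr\}. \tag{10}$$

**The recursion counts no moment twice.** Take $[i,j]$ together with optimal regions for the two subproblems. Their durations add. A moment counted on the left belongs to $\mathcal Y(u,i)$, so no subset of $[i,T]$ hits it. A moment counted on the right belongs to $\mathcal Y(j,v)$, so no subset of $[0,j]$ hits it. The three counted sets are therefore disjoint subsets of $\mathcal Y(u,v)$. Hence (10) is at most $F(u,v)$.

**The recursion misses no moment.** Take a nonempty optimal region, and let $[i,j]$ be a longest maximal segment. Suppose $y\in\mathcal Y(u,v)$ is hit by a segment to its left, but not by $[i,j]$. Then $s+h\le i$. Also $h\le j-i$, because $[i,j]$ is longest. The only condition in (9) that can fail is $e-h\ge i$, so $y\in\mathcal Y(u,i)$. The right side is symmetric. Every hit moment is thus counted by $[i,j]$ or by a subproblem, and $F(u,v)$ is at most (10).

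Three-dimensional prefix sums over $(s+h,\,e-h,\,h)$ give each value of $A$ in constant time. There are $O(T^2)$ states with $O(T^2)$ choices each.

For the second statement, drop the price and add a duration budget to the state. Each choice now also divides the remaining budget between the two subproblems. The same argument applies, with $O(T^3)$ states and $O(T^3)$ choices each. ∎

## E Proof of Corollary 5

**(a)** For a feasible triple, let $\bar L=\mathbb E[L\mid G]$. The laws with densities $L$ and $\bar L$ have KL divergence
$$\mathbb E[L\ln L]-\mathbb E[\bar L\ln\bar L]\le D.$$
They give the event $H=1$ probabilities $\mathbb E[LH]\ge r$ and $\mathbb E[LG]$, respectively. By data processing, either $\mathbb E[LG]\ge r$ or $d(r\|\mathbb E[LG])\le D$. The bound is attained by a constant $G=g$, with $L=r/g$ on $\{H=1\}$ and $L=(1-r)/(1-g)$ otherwise.

**(b)** Put $A=e^\eta-1$ and $\chi(g)=\eta c_K(g)-\ln(1+Ag)$. Then $\chi(0)=\chi(1)=0$. The derivative has the sign of
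$$\eta K(1-g)^{K-1}(1+Ag)-A.$$
The product is log-concave and is at least $A$ at $g=0$. So $\chi$ first rises and then falls, which gives $\chi\ge0$. For any triple,
$$\mathbb E\,e^{\eta(H-c_K(G))}=\mathbb E\,e^{-\chi(G)}\le1.$$
For a feasible triple, (3) now gives $\eta\bigl(r-\mathbb E[Lc_K(G)]\bigr)\le D$.

**(c)** Put $v=\varepsilon/\eta$, $p=\alpha+v$, $h=(\varepsilon+v)/p$ and $g=v/(2pK)$. Then $p<1$ and $0<g<h<1$. With probability $1-p$, take $G=H=L=1$. Otherwise take $G=g$, with $L=h/g$ on $\{H=1\}$ and $L=(1-h)/(1-g)$ on $\{H=0\}$.

This triple has $\mathbb EL=1$, $\mathbb E[LH]=r$ and $\mathbb E[L\bar c_K(G)]=1-\alpha-v/2$. It is feasible because
$$p\,d(h\|g)\le ph\ln\frac hg=\varepsilon\Bigl(1+\frac1\eta\Bigr)\ln\bigl(2K(\eta+1)\bigr)\le\varepsilon\Bigl(1+\frac1\eta\Bigr)(\eta-1)\le D.$$

**(d)** Put $s=1-D/r$. With probability $r$, take $G=s$ and $L=H$. Otherwise take $G=\zeta$ and $L=1+DH/((1-r)\zeta)$. This triple is feasible. Letting $\zeta\downarrow0$ gives both upper bounds.

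For the lower bound, take a feasible triple and put $L_0=\min\{L,1\}$. Then $\mathbb EL_0\ge1-D$ and $\mathbb E[L_0H]\ge r-D$. Let $Z=(2s-s^2)H+s^2-G$. We have
$$\mathbb E[Z_+\mid G=g]=g(2s-g)_++(1-g)(s^2-g)_+\le s^2.$$
For $g\le s^2$, the middle expression equals $s^2-g(1-s)^2$. For $g\ge s^2$, the bound follows from $(s-g)^2\ge0$. Thus $\mathbb E[L_0Z]\le s^2$, and
$$\mathbb E[LG]\ge\mathbb E[L_0G]\ge(2s-s^2)(r-D)+s^2(1-D)-s^2=\frac{(r-D)^2}r.\qquad∎$$
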